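\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}

\title{A Rank-Based Epidemic Rule with Near-Optimal Delay\\ for Overprovisioned Heterogeneous Live Streaming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all peers have the same bandwidth, simple epidemic rules distribute a live stream almost as fast as a centralized schedule. When bandwidths differ, a single chunk can travel much faster, but it has been unclear whether a simple rule can obtain that gain for a whole stream.

We give such a rule for the upload-constrained, full-mesh, one-to-one model. Peers know the bandwidth ranking and which peers miss which chunks. Bandwidth values are not used, except that very slow peers abstain from uploading. Fix $0<\eps\le1$ and let the number $N$ of peers be large. For every bandwidth distribution whose mean is at least $1+\eps$ times the stream rate, each chunk reaches all peers, with probability $1-o(1)$, within the optimal single-chunk delay of that distribution plus $O(\eps^{-1}\log\log N)$ chunk periods. If the random choices are reused periodically, this holds for all chunks of an infinite stream at once. In contrast, selecting the best peer first, or selecting peers with any fixed positive weight function of their bandwidth, can miss the optimum by an arbitrarily large factor.
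\end{abstract}

\tableofcontents

\section{Introduction}

In an epidemic live streaming system nobody computes a schedule. A peer whose uplink becomes free looks at the current state, picks a chunk and a destination, and starts an upload. For homogeneous peers this costs almost nothing, since some rules of this kind have optimal or nearly optimal rate and delay~\cite{bonald,abeni}.

Mathieu~\cite{mathieu} asked whether unequal bandwidths help or hurt. He showed that they tend to help a single chunk, whose first copies can be placed on fast peers. In a stream, all chunks compete for these same peers. His schedule for overprovisioned streams is tuned to the bandwidth distribution and loses a factor of about two. He observed that better schemes might be hard to find, which would itself be a curse of heterogeneity. The two obvious ways of choosing a destination show the difficulty.

\paragraph*{Best peer first} This is the natural choice for one chunk. In a stream it sends every chunk through the same few uplinks. If all bandwidths are close to $1+\eps$ times the stream rate, the delay is of order at least $\eps^{-1}\log N$, although about $\log_2N$ is achievable.

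\paragraph*{Random peer} This spreads the load, but it rarely finds a small class of fast peers. Weighting the draw by bandwidth does not solve the problem, because a class can be decisive for the delay while holding a tiny share of the total weight.

\medskip
We show that an intermediate choice avoids both failures. A chunk that has only $x$ copies goes to a random peer among the $Kx$ best, where $K$ is polylogarithmic in $N$. These peers are almost as fast as the $x$ best, and they are numerous enough for concurrent chunks to avoid each other.

\subsection{Contribution}

We build a complete rule around this choice and call it the \emph{widening rule}. We work in the full-mesh, one-to-one model with free and exact control information, and we count time in chunk periods. Let $D_1$ be the optimal delay of one chunk that has the whole system to itself. Suppose that the mean bandwidth is at least $1+\eps$ times the stream rate, with $0<\eps\le1$ fixed and $N$ large. Our main result (Theorem~\ref{thm:main}) is that, whatever the bandwidth distribution, the rule delivers each chunk to all peers within
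\begin{equation}
D_1+O(\eps^{-1}\log\log N)
\label{eq:headline}
\end{equation}
with probability $1-o(1)$. A periodic variant is lossless on an infinite stream, with the same delay and the same probability.

No scheme can beat $D_1$. The second term of \eqref{eq:headline} therefore covers the competition between chunks, the absence of a schedule and the ignorance of the bandwidth values. Up to that term, the rule is also never slower than the best schedule for a homogeneous system with the same mean bandwidth. With a small multiplicative loss, the guarantee extends to upload times that fluctuate below known or unknown rank-ordered bounds (Theorem~\ref{thm:robust}). The results are asymptotic, and our constants are far too large to guide a deployment.

Section~\ref{sec:model} defines the model and the rule, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:single} gives an explicit lower bound for a single chunk. Section~\ref{sec:stream} shows that the two obvious selections fail and that the widening rule nearly attains this bound. We end with some open questions in Section~\ref{sec:conclusion}.

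\section{Model}
\label{sec:model}

\subsection{Chunks and capacities}

We use the one-to-one model of~\cite{mathieu}. The $N$ peers are labelled by rank, with upload bandwidths $u_1\ge\dots\ge u_N\ge0$. Put $U_x=u_1+\dots+u_x$ and $\bar u=U_N/N$. The stream rate is $1$: chunk $k=0,1,\dots$ is created at time $k$, and the source hands it at once to $n_0\ge1$ peers. Its \emph{age} at time $t$ is $t-k$.

A peer \emph{holds} a chunk once it has a complete copy, and only then can it upload that chunk. Peer $i$ performs one upload at a time. The upload lasts $1/u_i$ and cannot be interrupted. Any peer can reach any other, and downloads are unconstrained. For $0<\eps\le1$, the system is \emph{$\eps$-overprovisioned} if $\bar u\ge1+\eps$.

The \emph{count} $x_k$ of chunk $k$ is the number of peers that hold it or are downloading it. The other peers are \emph{useful} for $k$. Senders know the ranking and the useful peers, and hence the counts.

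\subsection{Diffusion delays}

We write $D_1$ for the least time in which any schedule can bring a single chunk to all peers, and $\tilde D_1$ for the infimum of the delays that can be guaranteed to every chunk of the stream. Clearly $D_1\le\tilde D_1$. We also use
\[
D_m=\sum_{x=n_0}^{N-1}\frac1{U_x},
\]
which is the single-chunk delay when senders can pool their bandwidths~\cite[Theorem~1]{mathieu}.

\subsection{The widening rule}

Besides $\eps$, the rule has an integer parameter $L$ and a real parameter $\gamma$, with
\begin{equation}
\log_2N\le L\le N^{1/400},\qquad 1/L\le\gamma\le10^{-6}\eps.
\label{eq:param}
\end{equation}
The \emph{default} values are $L=\lceil\log_2N\rceil$ and $\gamma=10^{-6}\eps$. They satisfy \eqref{eq:param} when $\eps$ is fixed and $N$ is large. Set
\[
B=L^2,\qquad R=L^4,\qquad K=L^{13},\qquad Y=\lfloor N/K^3\rfloor.
\]
Throughout the paper $N$ exceeds a suitable absolute constant, and the constants in $O(\cdot)$ are absolute.

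A chunk is \emph{live} while its age lies in $[0,B)$. A live chunk is \emph{open} if its count is less than $N$, and \emph{rare} if its count is less than $\gamma N$. The \emph{core} consists of the $\lceil\sqrt N\rceil$ best peers. The rule is given in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{The widening rule}
\label{alg}
\begin{description}
\item[When to send.] A peer with $u_i<\eps/4$ never uploads. Any other peer launches an upload whenever its uplink is free and it holds an open chunk. There is one exception: it \emph{waits} while it is downloading a chunk as a relay.
\item[Chunk selection.] If the peer holds rare chunks, it takes the one with the smallest count (the latest, in case of a tie). Otherwise it takes the oldest open chunk that it holds.
\item[Peer selection.] Let $x$ be the count of the selected chunk.
\begin{enumerate}
\item If $x<Y$, take a uniformly random useful peer of rank at most $Kx$. This peer is called a \emph{relay} of the chunk.
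\item Otherwise, if the core contains useful peers, take the best one.
\item Otherwise, take a uniformly random useful peer.
\end{enumerate}
\item[Source.] The first copy of each chunk goes to peer $1$. The other $n_0-1$ copies follow the peer selection above.
\end{description}
\end{algorithm}

At a given instant, completions, creations and expirations are processed first. Launches are then processed one at a time, in any order. We write $x_k(t)$ for the count after all events of time $t$.

Peer selection depends only on the peers already chosen for the same chunk. The order in which chunk $k$ is assigned to the peers can therefore be drawn in advance, and we call it the \emph{list} of $k$. Normally the lists are independent. In the \emph{periodic variant}, $2R+1$ independent lists are drawn once and reused cyclically.

\section{Related work}
\label{sec:related}

The closest work is that of Mathieu~\cite{mathieu} and Liu~\cite{liu}. Liu studied snowball diffusion and the gain from heterogeneity in specific scenarios. Mathieu's intra-then-inter schedule splits the peers into $E$ groups that take the chunks in turn. It has delay at most $2E$ under a provisioning condition, provided that $E$ exceeds the single-chunk delay of the slowest group. We take from it the idea of protecting a new chunk on a thin sample of the peers. Our $D_1$ is the true optimum. It is NP-hard to compute, and serving the fastest peers first does not always attain it~\cite{khuller}.

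For homogeneous systems, Bonald et al.~\cite{bonald} proved that the random peer, latest useful chunk rule has optimal rate and optimal delay up to an additive constant. Abeni et al.~\cite{abeni} gave an optimal rule for the full mesh. In that setting both results are sharper than ours, and the first needs less control information. For heterogeneous systems, Massouli\'e et al.~\cite{massoulie} proved that a simple rule has optimal rate, without a matching result for the delay. Venkatakrishnan and Viswanath~\cite{venkat} leave the heterogeneous trade-off between rate, delay and continuity as a future direction.

Bandwidth-aware peer selection was studied by da~Silva et al.~\cite{dasilva} and by Mathieu and Perino~\cite{perino}, with simulations and approximate models. The latter stress the importance of the first copies of a chunk, and report a trade-off between rate and delay as the selection becomes more aware. We know of no earlier rule with a proof of near-optimal delay for arbitrary bandwidth distributions.

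Our chunk selection is a version of the mixed policy of Zhou et al.~\cite{zhou} and the hybrid policy of Ying et al.~\cite{ying}, which were analysed in homogeneous mean-field models. KhudaBukhsh et al.~\cite{khuda} study mixed strategies for heterogeneous clients. We make no independence assumption on the buffers. Finally, algorithms that know only the order of the speeds also appear in machine scheduling~\cite{lindermayr}.

\section{Single chunk diffusion}
\label{sec:single}

We need an explicit substitute for $D_1$. Roughly, the source and the very fast peers produce some number $M$ of copies in constant time, and the number of copies can then only double once per upload time. Define
\begin{equation}
U^+=\sum_{i:\,u_i\ge L}u_i,\qquad M=\max(n_0,U^+),\qquad
\Phi=\sum_{a\in\mathbb Z:\ M\le2^a\le N/K}\frac1{u_{2^a}}.
\label{eq:phi}
\end{equation}
An empty sum is zero. If $\bar u\ge1$, then
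\begin{equation}
M\le N/K\quad\Longrightarrow\quad u_i\ge1/2\ \text{ for all } i\le N/K.
\label{eq:half}
\end{equation}
Indeed, we would otherwise have $U_N\le N/K+LN/K+N/2<N$. In particular $\Phi\le2L$.

\begin{theorem}
\label{thm:single}
Assume $\bar u\ge1$ and $\log_2N\le L\le N^{1/400}$. Under any scheme, a chunk of age less than $\Phi$ has count at most $8L^2N/K$. Moreover,
\[
\Phi\le D_1\qquad\text{and}\qquad\Phi\le\frac{D_m}{\ln2}+2\le\frac1{\bar u}\log_2\frac N{n_0}+4.
\]
\end{theorem}

\begin{proof}
The last inequality follows from $U_x\ge x\bar u$. For the other claims we may assume $\Phi>0$. Let $a_0,\dots,a_1$ be the indices in \eqref{eq:phi}. There are at most $L$ of them. Put $t_{a_0}=0$ and $t_{a+1}=t_a+1/u_{2^a}$, and let $h_a$ be the number of holders at age $t_a$.

During $(t_a,t_{a+1}]$, a peer of rank greater than $2^a$ completes at most one upload of the chunk, and it can do so only if it held the chunk at age $t_a$. By \eqref{eq:half}, a peer $i\le2^a$ completes at most $2u_i+1$ uploads. Since $U_{2^a}\le U^++L2^a\le(L+1)2^a$, we get
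\[
h_{a+1}\le2h_a+3L2^a.
\]
As $h_{a_0}\le2^{a_0}$, this gives $h_{a_1+1}\le2^{a_1+1}(1+\frac32L^2)\le4L^2N/K<N$. Hence $\Phi\le D_1$. Each holder has at most one upload in progress, so the count is at most twice the number of holders.

For the comparison with $D_m$, take an index $a$ and let $4L^22^a\le x<4L^22^{a+1}$. Then
\[
U_x\le2L2^a+xu_{2^a}\le(1+1/L)\,xu_{2^a}.
\]
These ranges of $x$ are disjoint and lie in $[n_0,N)$, and the sum of $1/x$ over each of them is at least $\ln2$. Thus $D_m/\ln2\ge\Phi/(1+1/L)\ge\Phi-2$.
\end{proof}

\section{Stream of chunks diffusion}
\label{sec:stream}

\subsection{When peer selection wastes the gain}

We first justify the two failures described in the introduction. In this subsection $n_0=1$, chunks are sent only to useful peers, and the chunk selection is arbitrary.

\begin{theorem}
\label{thm:best}
Let $0<\eps\le1$ and $u_i\le1+\eps$ for all $i$. If every chunk is always sent to its best useful peer, a lossless stream has delay at least
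$\frac14\lfloor\ln(\eps N/2)/(4\eps)\rfloor$.
\end{theorem}

\begin{proof}
Assume that the delay is finite. Fix $x<N$, and let $e_k$ be the number of uploads of chunk $k$ made by peers $1,\dots,x$. They must serve peers $2,\dots,x+1$, so $e_k\ge x$. The long-run average of $e_k$ is at most $(1+\eps)x$. Hence, asymptotically, at least half of the chunks have $e_k\le(1+2\eps)x$.

Let $x'=\lfloor(1+2\eps)x\rfloor+2$ and suppose $x'\le N$. For such a chunk, one of the peers $2,\dots,x'$ is served by a peer of rank greater than $x$, which first had to download the chunk. The count therefore needs time at least $1/2$ to go from $x$ to $x'$. For $x\ge1/\eps$ we have $x'\le(1+4\eps)x$. Iterate from $x=\lceil1/\eps\rceil$ and average over the chunks.
\end{proof}

Let $f$ be a positive function. A scheme is \emph{$f$-weighted} if each destination $i$ is drawn with probability proportional to $f(u_i)$. The candidates are either the peers useful for a chunk selected beforehand, or the peers useful for some chunk of the sender, the chunk being selected afterwards.

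\begin{theorem}
\label{thm:weights}
For every positive $f$ and every $\lambda>2$ there is $\beta>0$ such that the following holds for large $N$. Give bandwidth $\lambda$ to $\lceil\beta N\rceil$ peers and bandwidth $2$ to the others. Then $D_1\le\lambda^{-1}\log_2N+\log_2(1/\beta)+1$. However, under any $f$-weighted scheme, each chunk has delay greater than $\frac1{12}\ln N$ with probability at least $1-2\lambda/\sqrt N$.
\end{theorem}

\begin{proof}
The bound on $D_1$ follows by doubling first inside the fast class and then outside it. Take $\beta=\min\{1/8,\,f(2)/(8\lambda f(\lambda))\}$ and fix a chunk. While its count is below $N/2$, at least $N/4$ slow peers are useful for it. Conditionally on the past, an upload therefore takes it to a fast peer with probability at most $1/\lambda$.

Consider the diffusion tree formed by the first $\lceil N/2\rceil$ peers assigned to the chunk. Let $t_i$ be the age at which $i$ obtains it, and let $Z_g$ be the expected sum of $u_ie^{-6t_i}$ over generation $g$. The $m$th upload that $i$ launches from age $t_i$ on ends no earlier than $t_i+m/u_i$. The conditional expectation of the bandwidth that this upload adds to the tree is at most $2+\lambda/\lambda=3$. Since $\sum_{m\ge1}e^{-6m/u_i}\le u_i/6$, we get $Z_{g+1}\le Z_g/2$, and so $\sum_gZ_g\le2\lambda$.

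If the delay is at most $\frac1{12}\ln N$, the sum of $u_ie^{-6t_i}$ over the tree is at least $\sqrt N$. Markov's inequality completes the proof.
\end{proof}

\subsection{When a ranking is enough}

\begin{theorem}
\label{thm:main}
Run the widening rule on an $\eps$-overprovisioned system, with parameters satisfying \eqref{eq:param}. Each chunk reaches all $N$ peers by age
\[
\Phi+O(\gamma^{-1}\log L)
\]
with probability at least $1-1/L$. In the periodic variant, with probability at least $1-1/L$, this holds for all chunks simultaneously.
\end{theorem}

With the default parameters, Theorems~\ref{thm:single} and~\ref{thm:main} bound the delay of the rule by
\begin{equation}
\min\Big\{D_1,\ \frac{D_m}{\ln2},\ \frac1{\bar u}\log_2\frac N{n_0}\Big\}+O(\eps^{-1}\log\log N).
\label{eq:three}
\end{equation}
The periodic variant shows that $\tilde D_1$ obeys the same bound. The factor $1/\ln2$ is the one conjectured for a single chunk in~\cite[Conjecture~1]{mathieu}, although our additive term is larger than the conjectured one.

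\paragraph*{Remark} An additive term of order $1/\eps$ is unavoidable for any scheme. Following~\cite[Theorem~4]{mathieu}, take $n_0=1$, $u_1=N-2$ and $u_i=2\eps$ for $i>1$. For large $N$ this system is $\eps$-overprovisioned and $D_1\le2$. Peer $1$ cannot sustain the stream alone, so $\tilde D_1\ge1/(2\eps)$.

\medskip
The rule needs neither exact upload times nor a well-behaved distant past.

\begin{theorem}
\label{thm:robust}
Fix a chunk $k$, an $\eps$-overprovisioned sequence $u_1\ge\dots\ge u_N$, and parameters satisfying \eqref{eq:param}. Suppose that the rule is followed during $[k-R,k+R]$, and that each upload launched by peer $i$ in this period lasts \emph{at most} $1/u_i$. The durations may be chosen by an adversary who knows the lists. The state at time $k-R$ is arbitrary, except that the uploads then in progress end within $B$ time units. With probability at least $1-1/L$, chunk $k$ reaches all peers by age
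\[
\big(1+O(\gamma/\eps)\big)\Phi+O(\gamma^{-1}\log L).
\]
\end{theorem}

We prove the two theorems together. We first isolate a good event that depends only on the lists. On that event the argument is deterministic, and it follows the count of a chunk to $4Y$, then to $\gamma N$, then to $N$.

Fix $k$, let $\HH=\{k-R,\dots,k+R\}$, and put
\[
\theta=4/\eps,\qquad\Delta=100\,\theta,\qquad\kappa=200\gamma\Delta,\qquad\delta=N^{-1/8}.
\]
By \eqref{eq:param} we have $\gamma\le\kappa\le1/3$, $400\le\Delta\le1/\gamma\le L$, $Y\ge N^{0.9}$ and $\delta N\le Y/L^{10}$. All times considered below are within $R/2$ of $k$. At such times, every chunk that is live or being uploaded belongs to $\HH$, and every upload lasts at most $\theta$.

Let $v_i=u_i$ if $u_i\ge\eps/4$, and $v_i=0$ otherwise. Write $v(S)=\sum_{i\in S}v_i$. The total $V=\sum_iv_i$ is at least $(1+3\eps/4)N$.

\subsubsection{Properties of the lists}

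We draw a list for every index in $\HH$, including any negative ones, as follows. The list of $j$ starts with peer $1$ and its $Y-1$ relays. The remaining core peers come next. All other peers follow in increasing order of independent marks $\xi_{j,i}$, which are uniform on $[0,1)$ and are drawn for every peer. Put $S_j(p)=\{i:\xi_{j,i}<p\}$.

Let $Q$ be the set of peers that are relays in no list of $\HH$. These peers never wait. Let $Q'$ be the part of $Q$ outside the core. A relay of $j$ is \emph{clean} if, for every other $j'\in\HH$, it is not a relay of $j'$ and does not belong to $S_{j'}(5Y/N)$.

\begin{lemma}
\label{lem:good}
With probability at least $1-1/L$, the following hold.
\begin{enumerate}
\item[(G1)] $v(Q)\ge(1-\eps/100)V$.
\item[(G2)] For all $j\in\HH$ and $z<Y$, at most $z/L$ of the first $z$ relays of $j$ are not clean.
\item[(G3)] For all $(p_j)\in[0,1]^{\HH}$, we have $\big||S_j(p_j)|-p_jN\big|\le\delta N$ for each $j$, and
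\[
\Big|v\Big(Q'\setminus\bigcup_jS_j(p_j)\Big)-v(Q')\prod_j(1-p_j)\Big|\le\delta V.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The relay drawn at count $x$ is uniform among at least $(K-1)x$ peers. A given peer is thus a relay of a given chunk with probability at most $(1+\ln N)/(K-1)\le L/K$. Since $|\HH|\le3R$, Markov's inequality shows that (G1) fails with probability $O(L^6/K)$.

The lists of $\HH$ are independent, so each relay fails to be clean with probability at most $3R(L/K+5Y/N)\le4L^5/K$. For a power of two $z<Y$, the probability that more than $z/L$ of the first $\min(2z,Y-1)$ relays are not clean is at most $8L^6/K$. A union bound over $j$ and these values of $z$ shows that (G2) fails with probability at most $24L^{11}/K=24/L^2$.

For (G3), condition on the relays, which fixes $Q'$. Outside the core $v_i\le V/\sqrt N$, so $\sum_{i\in Q'}v_i^2\le V^2/\sqrt N$. For fixed $(p_j)$, Hoeffding's inequality bounds the probability of a deviation $\delta V/2$ by $2\exp(-N^{1/4}/2)$. The same bound holds for a deviation $\delta N/2$ of $|S_j(p_j)|$. Take a union bound over the vectors whose coordinates are multiples of $1/N$. There are $\exp(O(L^5))\le\exp(O(N^{1/80}))$ of them. Monotonicity extends the estimates to all vectors, with extra errors at most $3RV/N\le\delta V/2$ and $1\le\delta N/2$.
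\end{proof}

In the periodic variant, $\HH$ contains each of the $2R+1$ lists exactly once, so this event is the same for every $k$. It remains to bound the delay of chunk $k$ on this event, which we assume from now on. We will use three facts.

\begin{enumerate}
\item[(F1)] If $x_j(t)=x\ge4Y$, then the core and the set $S_j(x/2N)$ hold chunk $j$ by time $t+\theta$. Indeed, their positions in the list are at most $Y+\lceil\sqrt N\rceil+x/2+\delta N\le x$.
\item[(F2)] A peer among the first $x$ of list $j$ that is neither in the core nor a relay of $j$ belongs to $S_j(x/N+\delta)$. Otherwise it would come after all members of that set, and there are at least $x$ of them.
\item[(F3)] If peer $i$ holds an open chunk and does not wait throughout $[t,t+d]$, it launches at least $\lfloor v_id\rfloor$ uploads in $(t,t+d]$.
\end{enumerate}

We also record a consequence of (G3). Take $A\subseteq\HH$, and numbers $p_j$ for $j\in A$ and $q_j$ for $j\notin A$, all in $[0,1]$, with $\sum q_j\le1$. Let $H$ be the set of peers of $Q'$ that lie in some $S_j(p_j)$ with $j\in A$ and in no $S_j(q_j)$ with $j\notin A$. Subtracting two instances of (G3) gives
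\begin{equation}
v(H)\ge v(Q')\big(1-e^{-\sum p_j}\big)\Big(1-\sum q_j\Big)-2\delta V.
\label{eq:excl}
\end{equation}

\subsubsection{The first copies}

This is the only stage in which we cannot afford to lose a constant factor.

\begin{lemma}
\label{lem:start}
There is $T_1=\Phi+O(\log L)$, with $T_1\ge\Phi$, such that every chunk $j$ with $k-R/3\le j\le k$ has count at least $4Y$ at age $T_1$.
\end{lemma}

\begin{proof}
Let $t(x)$ be the age at which the count of $j$ reaches $x$. All ages in this proof are $O(L)$, so the chunk is live. It is also rare as long as its count is below $4Y$.

We have $t(2)<1$. Indeed, peer $1$ never waits and $u_1>1$, so it is free at some time in $[j,j+1)$. If $j$ still has count $1$ at that time, the tie rule selects it.

\emph{Step 1: doubling.} Let $2\le x<Y$ and $u_{Kx}\ge1/2$. Consider the moment just after position $x$ of the list is assigned. The first $x$ peers of the list have rank at most $Kx$. Their current uploads, and their downloads of $j$, therefore end within $1/u_{Kx}$.

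A clean relay among them starts nothing while downloading $j$, and it never waits for another chunk. So it launches a new upload within $1/u_{Kx}$. Every other live chunk that it holds has count greater than $Y$, so this upload carries $j$ unless $x_j$ has already reached $Y$. By (G2),
\begin{equation}
t\Big(\min\big\{Y,\ x+\lceil(1-1/L)(x-1)\rceil\big\}\Big)\le t(x)+\frac1{u_{Kx}}.
\label{eq:double}
\end{equation}
Each application of \eqref{eq:double} multiplies $x-1$ by a factor between $2-1/L$ and $2$, until $Y$ is reached. We have $(1-\frac1{2L})^r\ge1/4$ for $r\le2L$. Starting from $x$, at most $\log_2(Y/x)+4\le L$ applications are thus needed, and the value obtained after $r$ applications is at most $2^rx$.

\emph{Step 2: from $Y$ to $4Y$.} Suppose $u_{KY}\ge1/2$. At least $Y/2$ relays are clean and outside the core, and they hold $j$ by age $t(Y)+2$. By (F2), every other live chunk that they hold has count greater than $4Y$. While $x_j<4Y$, each of them therefore launches $j$ at least once every two time units. Hence $t(4Y)\le t(Y)+14$.

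\emph{Step 3: the very fast peers.} Let $x^*=\min\{4Y,\lceil4M/K^2\rceil\}$. We claim that $t(x^*)=O(1)$. This is clear if $M=n_0$. Otherwise $M=U^+$. Choose $m$ maximizing $mu_m$ subject to $u_m\ge L$. Then $M\le mu_m\sum_{i\le N}1/i\le L\,mu_m$. An application of \eqref{eq:double} with $Kx\le m$ costs at most $1/L$. There are three cases.
\begin{itemize}
\item If $m\ge KY$, Steps 1 and 2 give $t(4Y)=O(1)$.
\item If $4K\le m<KY$, the count reaches $\lfloor m/K\rfloor$ by age $2$. By age $3$, the chunk is held by at least $m/(4K)$ clean relays, each of bandwidth at least $u_m$.
\item If $m<4K$, then $u_1\ge mu_m/(4K)$.
\end{itemize}
In the last two cases, at age $3$ the chunk is held by peers that do not wait, each of bandwidth at least $L$, with total bandwidth at least $M/(4KL)$. Let $x$ be the count at age $4$, and suppose $x<4Y$. By (F3), these peers launch at least $M/(8KL)$ uploads between ages $3$ and $4$. By the chunk selection, each of these carries a chunk whose count is at most $x$. At most $B+1$ chunks are involved, and each is launched at most $x$ times with such a count. Thus
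\[
x\ge\frac M{8KL(B+1)}\ge\frac{4M}{K^2},
\]
which proves the claim.

\emph{Step 4: summation.} If $M>N/K$, then $x^*=4Y$ and we are done. Otherwise \eqref{eq:half} allows us to apply Step 1 from $x=\max(2,x^*)$, if this is less than $Y$, and then Step 2. When Step 1 is needed, we have $M/K^2\le x\le2M$. The number of applications of \eqref{eq:double} is then at most $\log_2(N/(KM))+4$, which exceeds the number of terms of $\Phi$ by at most $5$.

Let $a_0=\lceil\log_2M\rceil$ and $d=\lceil\log_2(2K)\rceil$. Application number $r\ge0$ involves a rank at most $K2^rx\le2^{a_0+r+d}$. Its cost is at most the term of index $a_0+r+d$ in $\Phi$ when that term exists, and at most $2$ in any case. The total cost is at most $\Phi+2(d+5)=\Phi+O(\log L)$.
\end{proof}

\subsubsection{Competition between rare chunks}

From now on the chunks do interfere. We show that a chunk can be held back only while rare chunks as a whole are making substantial progress, and that this cannot happen often.

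Let $\psi_j(t)$ be $0$ before $j$ is created, $x_j(t)$ while $j$ is rare, and $2\gamma N$ afterwards. This function is nondecreasing. The \emph{activity} of a time interval is the increase of $\sum_j\psi_j$ over it. Each launch of a rare chunk adds at least $1$ to the activity. A \emph{round} is an interval $[t,t+\Delta]$, and it is \emph{calm} if its activity is at most $N/100$.

\begin{lemma}
\label{lem:calm}
Let $[t,t+\Delta]$ be a calm round.
\begin{enumerate}
\item[(a)] If chunk $j$ is rare throughout the round and $x_j(t)\ge4Y$, its count at least doubles.
\item[(b)] If $r\ge1$ chunks of index at most $k$ are open and not rare throughout the round, then at least $\frac1{16}N\Delta\min(1,r\gamma)$ uploads of chunks of index at most $k$ are launched.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I=[t+\theta,t+\Delta]$. Every nonzero $v_i$ is at least $1/\theta$. By (F3), if each peer of a set $H\subseteq Q$ holds an open chunk throughout $I$, then $H$ launches at least $v(H)\Delta/2$ uploads in the round.

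Suppose first that $v(Q')<V/2$. By (G1), the core peers of $Q$ have bandwidth at least $N/4$. In both (a) and (b), they hold the chunks in question throughout $I$ by (F1), so they launch at least $N\Delta/8$ uploads. In (a) all of these would carry rare chunks, which is impossible in a calm round. In (b), all but at most $N/100$ of them carry chunks of index at most $k$, which suffices.

Now suppose that $v(Q')\ge V/2$. Let $A_0$ be the set of chunks $j$ that are rare throughout the round and have $x_j(t)\ge4Y$. Put $z=\sum_{j\in A_0}x_j(t)/N$. By (F1) and \eqref{eq:excl}, the peers of $Q'$ that hold one of them throughout $I$ have bandwidth at least $\frac V2(1-e^{-z/2})-2\delta V$. These peers launch only rare chunks during $I$. As the round is calm and $\Delta\ge400$, this forces $z\le1/100$.

For each chunk $j$ that is rare at some moment of the round, let $y_j$ be its largest count at such a moment. If $j$ is rare throughout, then $y_j$ is $x_j(t)$ plus the contribution of $j$ to the activity. Otherwise $j$ is created or ceases to be rare during the round, and $y_j$ is at most its contribution. Hence
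\[
\sum_jy_j\le zN+4YB+N/100.
\]
Set $q_j=y_j/N+\delta$ for these chunks, of which there are at most $2B$, and $q_j=0$ for the others. Then $\sum q_j\le1/25$. By (F2), a peer of $Q'\setminus S_j(q_j)$ does not hold $j$ at any moment of the round at which $j$ is rare.

For (a), apply \eqref{eq:excl} with $A=\{j\}$ and $p_j=x_j(t)/2N$. It gives $v(H)\ge Vp_j/4\ge x_j(t)/8$. During $I$, the peers of $H$ hold $j$ and no other rare chunk. They launch it at least $\Delta x_j(t)/16\ge x_j(t)$ times.

For (b), let $A$ consist of the $r$ chunks, with $p_j=\gamma/2$. Then \eqref{eq:excl} gives $v(H)\ge V\min(1,r\gamma)/8$. During $I$, each peer of $H$ holds a chunk of $A$ and no rare chunk. It therefore selects its oldest open chunk, whose index is at most $k$.
\end{proof}

Next we bound the time spent in rounds that are not calm. The danger is that many recent chunks run early and take priority together. With exact upload times, the lower bound of Section~\ref{sec:single} excludes this. Define
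\[
J=T_1-\Phi=O(\log L)\ \text{ for Theorem~\ref{thm:main}},\qquad J=T_1\ \text{ for Theorem~\ref{thm:robust}}.
\]
In both cases, at any time,
\begin{equation}
\text{the chunks of age less than }T_1-J\text{ contribute at most }\gamma N\text{ to }\textstyle\sum_j\psi_j.
\label{eq:young}
\end{equation}
In the first case their contribution is at most $B\cdot8L^2N/K$, by Theorem~\ref{thm:single}. In the second case no such chunk has been created yet.

Suppose that at time $t$ no chunk of age greater than $T_1+\rho$ is rare, where $\rho\ge0$. Apart from the chunks covered by \eqref{eq:young} at time $t+d$, at most $d+\rho+J+1$ chunks contribute to the activity of $[t,t+d]$. That activity is thus at most $2\gamma N(d+\rho+J+2)$. If we cut $[t,t+d]$ into consecutive rounds, it follows that
\begin{equation}
\text{the rounds that are not calm have total length at most }\kappa(d+\rho+J+2).
\label{eq:busy}
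\end{equation}

\begin{lemma}
\label{lem:ramp}
There is $T_2=T_1+O(\Delta\log L+\kappa J)$, with $T_2\ge T_1$, such that every chunk $j$ with $k-R/4\le j\le k$ has count at least $\gamma N$ at age $T_2$.
\end{lemma}

\begin{proof}
Let $\rho_j\in[0,B]$ be the least $\rho\ge0$ such that $j$ is not rare at age $T_1+\rho$, with $\rho_j=0$ for $j<0$. Let $\rho_j^*=\max\{\rho_{j'}:j-B\le j'<j\}$. At time $j+T_1$, no chunk of age greater than $T_1+\rho_j^*$ is rare.

Let $k-R/3\le j\le k$. Cut $[j+T_1,j+T_1+\rho_j)$ into rounds and a remainder of length at most $\Delta$. By Lemmas~\ref{lem:start} and~\ref{lem:calm}(a), at most $\log_2(N/Y)=O(\log L)$ of these rounds are calm. By \eqref{eq:busy},
\[
\rho_j\le O(\Delta\log L)+\kappa(\rho_j+\rho_j^*+J+2).
\]
Since $\kappa\le1/3$, we obtain $\rho_j\le\rho_j^*/2+E$, where $E=O(\Delta\log L+\kappa J)$ does not depend on $j$.

Split the indices from $k-R/3$ to $k$ into consecutive blocks of $B$. By induction, $\rho_j\le2E+B2^{-a}$ in the $a$th block. As $B\lceil\log_2B\rceil+1<R/12$, we have $\rho_j\le2E+1$ for $j\ge k-R/4$. Take $T_2=T_1+2E+1$. This is $O(L\log L)$ and hence less than $B$. So at age $T_2$ the chunk is live and not rare.
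\end{proof}

\subsubsection{Reaching all peers}

Put $T_3=T_2+\theta$ and
\[
b=\lceil2\gamma^{-1}\ln(100/\eps)\rceil=O(\gamma^{-1}\log L).
\]
By (F1), each chunk $j$ covered by Lemma~\ref{lem:ramp} is held from age $T_3$ on by the core and by $S_j(\gamma/2)$. While any $b$ such chunks remain open, they keep almost all of the bandwidth busy. This bounds the backlog.

\begin{lemma}
\label{lem:backlog}
There is $T_4$ with $T_3\le T_4\le T_1+O(\gamma^{-1}\log L+\kappa J)$ such that fewer than $b$ chunks of index at most $k$ are open at time $k+T_4$.
\end{lemma}

\begin{proof}
Let $t_0=k+T_3$. Consider the rounds with endpoints in $t_0+\Delta\mathbb Z$ that lie within $R/5$ of $k$. Call a round \emph{loaded} if at least $b$ chunks of index at most $k$ have age at least $T_3$ at its start and are still open at its end.

By (G1) and (G3), the peers of $Q$ that hold one of these chunks throughout a loaded round have bandwidth at least
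\[
v(Q)-Ve^{-b\gamma/2}-\delta V\ge(1-0.03\eps)V\ge(1+0.69\eps)N.
\]
By (F3), they launch at least $(1+0.69\eps)N\Delta-N\ge(1+\eps/2)N\Delta$ uploads. Each of these carries a rare chunk or a chunk of index at most $k$.

If $[t_0,t_0+\Delta]$ is not loaded, take $T_4=T_3+\Delta$. Otherwise let $[t,t']$ be the maximal run of loaded rounds that contains it. Let $r$ be the number of chunks of index at most $k$ that are open at time $t$ with age at least $T_3+\Delta$. During the run, chunks of index at most $k$ are launched at most $N(r+t_0-t+\Delta+1)$ times. By \eqref{eq:young}, the number of launches of rare chunks of larger index is at most
\[
\sum_{j>k}\psi_j(t')\le2\gamma N(t'-k-T_1+J+1).
\]
The sum of these two bounds is at least $(1+\eps/2)N(t'-t)$. Using $2\gamma\le\eps/2$, we get
\begin{equation}
\frac\eps2(t_0-t)+(t'-t_0)\le r+\Delta+1+2\gamma(T_3-T_1+J+1).
\label{eq:run}
\end{equation}

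We always have $r\le B$, so the right-hand side is at most $2B$. The run thus has length $O(L^3)$ and reaches neither end of the range considered. It is therefore preceded and followed by rounds that are not loaded. The preceding round gives $r<b$. At the end of the following round, fewer than $b$ chunks of index at most $k$ are open. Take $T_4=t'+\Delta-k$ and apply \eqref{eq:run} again, now with $r<b$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:robust}]
For $t\ge k+T_4$, let $w(t)$ be the sum of $1-x_j(t)/N$ over the open chunks $j\le k$. This function is nonincreasing and starts below $b$. By Lemma~\ref{lem:ramp}, none of these chunks is rare.

Let $d\ge0$ be the time for which chunk $k$ remains open after $k+T_4$. Cut this period into rounds throughout which $k$ is open, and a remainder of length at most $\Delta$. Consider a calm round in which $w$ goes from $w_0$ to $w_1>0$. At least $\lceil w_1\rceil\ge(w_1+1)/2$ chunks of index at most $k$ are open throughout it. By Lemma~\ref{lem:calm}(b),
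\[
w_0-w_1\ge\frac\Delta{16}\min\Big\{1,\ \frac{\gamma(w_1+1)}2\Big\}.
\]
The minimum equals $1$ in at most $16b/\Delta$ calm rounds. In every other calm round, $w+1$ is divided by at least $1+\gamma\Delta/32$. This can happen only $O(\log(b+1)/(\gamma\Delta))$ times. The calm rounds therefore have total length $O(\gamma^{-1}\log L)$.

At time $k+T_4$ no chunk of age greater than $T_4$ is rare, so \eqref{eq:busy} applies with $\rho=T_4-T_1$. It gives
\[
d\le O(\gamma^{-1}\log L)+\kappa(d+T_4-T_1+J+2).
\]
Hence chunk $k$ is no longer open at age
\[
T_4+d\le\Phi+O(\gamma^{-1}\log L+\kappa J).
\]
This age is $O(L\log L)$, so it is less than $B$. The chunk is therefore still live, and its count must be $N$. All peers hold it at most $\theta$ time units later.

For Theorem~\ref{thm:main} we have $J=O(\log L)$. For Theorem~\ref{thm:robust} we have $J=\Phi+O(\log L)$ and $\kappa=O(\gamma/\eps)$. The probability bounds are those of Lemma~\ref{lem:good}.
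\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In large overprovisioned full-mesh systems, the gain that heterogeneity offers to a single chunk is available to a whole stream, up to $O(\eps^{-1}\log\log N)$ chunk periods. One epidemic rule obtains it for all bandwidth distributions. Its peer selection favours the best-ranked peers at first and widens as the chunk spreads. Neither a fixed weight function of the bandwidth nor a strict preference for the best peer has this property.

The rule relies on exact counts and on the ability to find useful peers, and we have not charged it for this information. It remains to be seen whether sampled or delayed information suffices, and whether the rule can be adapted to sparse overlays. We also do not claim that the factor $\log\log N$ is the best possible.

\end{document}
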